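# Bandits with Switching Costs and Drifting Losses: Tight Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of the adversarial bandit problem with unit switching costs. The rate is given in terms of the horizon $T$, the number of actions $K$, and three bounds on the losses: their overall amplitude $B\ge1$, their range $C\le1$ within a round, and their drift $D$ between rounds. The case $B=C=D=1$ is Gan's recent $(T/\log T)^{2/3}$ theorem. For losses in $[0,1]$, fixed $K$ and $T^{-2}\le D\le\log^{-2}T$, the rate is $D^{1/3}T^{2/3}$, which differs polynomially from the bounds given by earlier constructions and algorithms. In the setting of Cesa-Bianchi, Dekel and Shamir, we raise the $\Omega(T^{2/3})$ lower bound to the exact order $T^{2/3}\log^{1/3}T$. We also find the exact order of the policy regret against adversaries with memory $m$, under both bandit and full-information feedback.

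## 1 Introduction

A player and an adversary play a game of $T$ rounds with action set $[K]=\{1,\dots,K\}$, where $K\ge2$. The adversary fixes functions $f_1,\dots,f_T$ in advance. On round $t$ the player picks an action $X_t$, possibly at random, and pays $f_t(X_{1:t})$. With *bandit feedback* he sees only this number. With *full-information feedback* he sees $f_t(X_{1:t-1},x)$ for every $x$. His (policy) regret is
$$R_T=\sum_{t=1}^Tf_t(X_{1:t})-\min_{x\in[K]}\sum_{t=1}^Tf_t(x,\dots,x).$$
The adversary has *memory $m$* if $f_t$ depends only on the last $m+1$ actions. Our main subject is the *switching costs* adversary,
$$f_t(x_{1:t})=\ell_t(x_t)+\mathbb I\{t\ge2,\ x_t\ne x_{t-1}\}.$$

Three quantities describe the size of the losses $\ell_t$.

1. *Amplitude.* All values $\ell_t(x)$ lie in a known interval of length $B$. The value $B=\infty$ imposes no constraint.
2. *Range.* $|\ell_t(x)-\ell_t(y)|\le C$ for all $t,x,y$.
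3. *Drift.* $|\ell_{t+1}(x)-\ell_t(x)|\le D$ for all $t,x$.

Think of a firm that buys from one supplier at a time and pays a fee to change supplier. Prices may move a great deal over a decade, differ moderately between suppliers, and change very little overnight.

Throughout, $0<C\le1\le B\le\infty$ and $0<D<\infty$, and the player knows all parameters. We write $V$ for the minimax value of $\mathbb E[R_T]$ with switching costs and bandit feedback under these constraints. Logarithms are natural. Hidden constants are universal unless we say that $K$ is fixed.

### 1.1 The Current State of the Art

For losses in $[0,1]$, mini-batching gives regret $O(K^{1/3}T^{2/3})$ [1, 2]. Cesa-Bianchi, Dekel and Shamir [7] proved the first $\Omega(T^{2/3})$ lower bound. Their losses follow a Gaussian random walk, with constant range, drift of order $\sqrt{\log T}$, and amplitude of order $\sqrt T$. They introduced the range and drift conditions, and proved an $\widetilde O(T^{2/3})$ upper bound under them.

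Dekel, Ding, Koren and Peres [9] used a multi-scale random walk to obtain $\Omega(K^{1/3}T^{2/3}/\log T)$ for losses in $[0,1]$. Gan [12] recently closed the remaining gap for such losses, showing that the minimax regret is
$$\Theta\Bigl(\min\bigl\{T,\ K^{1/3}\bigl(T/\log(2+T/K)\bigr)^{2/3}\bigr\}\Bigr).$$
This is the work closest to ours. It does not treat amplitude, range and drift separately, so it does not settle the model of [7]. Bounds that depend on the range or on the movement of the losses have been studied without switching costs [5, 8].

Against bounded memory adversaries, [2] gives an upper bound of order $T^{2/3}$. Lower bounds of this order, up to logarithms, hold even with full information. This was shown in [7] for memory $2$ and by Feng and Loh [10] for memory $1$.

### 1.2 Our Contribution

Define
$$\Lambda=\log\Bigl(e+\frac{T}{KB^2}\Bigr),\qquad \sigma=\min\Bigl\{\frac B\Lambda,\ \max\bigl\{D,\ \min\{C,\sqrt D\}\bigr\}\Bigr\},$$
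$$F=\min\bigl\{\sqrt{CKT},\ K^{2/3}D^{1/3}T^{2/3}\bigr\}.$$

**Theorem 1.** *For all $K\ge2$, $T\ge1$, $0<C\le1\le B\le\infty$ and $D>0$,*
$$V=\Theta\Bigl(\min\bigl\{CT,\ K+K^{1/3}(\sigma T)^{2/3}+F\bigr\}\Bigr).$$

Informally, $\sigma$ is the noise in the comparison of two actions that the player buys with one switch. Table 1 specializes the theorem to losses in $[0,1]$.

| Drift | Minimax regret |
|---|---|
| $D\le K/T^2$ | $K$ |
| $K/T^2\le D\le(KT)^{-1/2}$ | $\boldsymbol{K^{2/3}D^{1/3}T^{2/3}}$ |
| $(KT)^{-1/2}\le D\le(K/T)^{1/2}$ | $\boldsymbol{\sqrt{KT}}$ |
| $(K/T)^{1/2}\le D\le\Lambda^{-2}$ | $\boldsymbol{K^{1/3}D^{1/3}T^{2/3}}$ |
| $\Lambda^{-2}\le D<1$ | $\boldsymbol{K^{1/3}(T/\Lambda)^{2/3}}$ |
| $D=1$ | $K^{1/3}(T/\Lambda)^{2/3}$, due to Gan [12] |

*Table 1: The order of $V$ for $B=C=1$ and $K\le T$. Thresholds are given up to constants, and our contributions are in bold.*

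We obtain the following improvements over earlier work.

- **The lower bound of [7] improves by an unbounded factor under its own assumptions.** The new bound is tight (Corollary 1).
- **Logarithmic amplitude suffices for $\Omega(T^{2/3})$.** For fixed $K$ and $C=D=1$, the regret is of order $T^{2/3}$ if and only if $B=\Omega(\log T)$.
- **Gan's lower bound holds on a much smaller class of losses.** Range $\Lambda^{-1}$ and drift $\Lambda^{-2}$ suffice, and no drift of smaller order does.
- **Below this threshold the regret scales as $D^{1/3}$ for fixed $K$.** Shrinking the earlier constructions until their steps have size $D$ gives only about $(DT)^{2/3}$. The earlier upper bounds do not improve as $D\to0$.
- **Bounded memory is settled up to constants.** For $f_t\in[0,1]$ with memory $m\ge1$ and $T\ge2$, the minimax regret under either feedback model is of order
$$G_m=\min\Bigl\{T,\ (mK)^{1/3}\Bigl(\frac{T}{\log(e+T/(mK))}\Bigr)^{2/3}\Bigr\}.$$

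In [7], range and drift are measured on $f_t$, so they include the switching cost. The next statement follows that convention.

**Corollary 1.** *Let $K=2$ and $T\ge2$. Against switching costs adversaries with $|f_t(x_{1:t})-f_t(x'_{1:t})|\le2$ and $|f_t(x_{1:t})-f_{t+1}(x_{1:t},x_t)|\le D_t=\sqrt{3\log t+16}$, the minimax regret with bandit feedback is $\Theta(T^{2/3}\log^{1/3}T)$.*

Appendix D derives Theorem 1 and Corollary 1 from the results of the next two sections.

## 2 Lower Bounds

For Theorems 2 and 3 we draw the losses at random from the admissible class. It then suffices to bound the expected regret of deterministic players.

### 2.1 $\Omega(K^{1/3}(\sigma T)^{2/3})$ with Switching Costs and Bandit Feedback

**Theorem 2.** $V=\Omega\bigl(\min\{CT,\ K^{1/3}(\sigma T)^{2/3}\}\bigr)$.

We outline the proof, which appears in Appendix A. As in [7, 9], one random action is better than the rest by a small gap, and a process shared by all actions hides the gap. We need two further ingredients.

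The first is a shared process that controls amplitude and drift together. We pass bounded i.i.d. noise through the filter
$$A(z)=(1-\rho_1z)^{-1/2}(1-\rho_2z)^{-1/2}.$$
Over short times the output moves like a random walk, and its steps are always $O(\sigma)$. Over longer times it behaves like fractionally integrated noise [13], and its typical size is only $\sigma$ times a logarithm. Even so, a switch reveals no more than a constant number of samples with noise $\sigma$.

The second ingredient raises the noise from $D$ to $\sqrt D$. We define the losses at knots $\tau$ rounds apart and interpolate linearly, which permits steps of size $D\tau$ between knots. A switch between knots would now expose the gap, so we give each action its own noise of size $D\tau$. The player can profit from this noise, but only by $O(D\tau^2)$ per switch. This is below the price of the switch as long as $\tau$ is at most of order $D^{-1/2}$.

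### 2.2 $\Omega(K^{2/3}D^{1/3}T^{2/3})$ with Very Slow Drift

**Theorem 3.** $V=\Omega\bigl(\min\{CT,\ K+F\}\bigr)$.

Here all losses are equal, except that one action dips gradually during one hidden time slot. To find the dip, the player must try most actions in most slots. Balancing the area of the dip against this search cost gives $F$. The proof is in Appendix B.

### 2.3 $\Omega(G_m)$ with Bounded Memory and Full-Information Feedback

**Theorem 4.** *Let $m\ge1$ and $T\ge2$. For every player with full-information feedback, some losses $f_t\in[0,1]$ with memory $m$ force $\mathbb E[R_T]=\Omega(G_m)$.*

The proof, in Appendix B, extends the reductions of [7, 10]. The adversary charges the maximal loss for $m$ rounds after every switch. This creates a switching cost of order $m$ and also hides the losses of the other actions.

## 3 Upper Bounds

All our strategies are instances of one template, in which gains collected inside an epoch pay for the variance of the loss estimates. This principle appears in Cesa-Bianchi et al. [6] and in Gan [12], from whom we take the term *detour*.

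### 3.1 $O(T/L+Ks^2L^2)$ with a Comparison Scheme

Divide time into epochs of $L\ge16$ rounds. Number the rounds of an epoch $1,\dots,L$, and let $g(x)=\frac1L\sum_{t=1}^L\ell_t(x)$.

A *comparison scheme of precision $s$* gives two randomized ways to play an epoch for each ordered pair $(x,y)$, including $x=y$. Each makes at most two switches inside the epoch.

- The *test* plays $x$ on any given round with probability $w$, and $y$ otherwise, for a fixed $w\le1/(2\sqrt L)$. It outputs a number $Z$ with $\mathbb EZ=g(x)-b(y)$, where $b(y)$ does not depend on $x$.
- The *detour* has expected loss $Lg(y)-\Gamma(x,y)$, excluding switching costs. This equation defines its gain $\Gamma(x,y)$.

For all admissible losses and all pairs, we require
$$\max\{|Z|,C\}\le Ls^2,\qquad \mathbb EZ^2\le s^2\bigl(6+\Gamma(x,y)+\Gamma(y,x)\bigr).\tag{1}$$

Let $\mathcal P$ be the set of distributions on $[K]$ whose entries are all at least $1/(KL)$. The player keeps $p\in\mathcal P$, initially uniform. At the start of an epoch he sets
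$$q_x=\sqrt{p_x/K}+\Bigl(1-\sum_y\sqrt{p_y/K}\Bigr)p_x,\qquad p'=\frac{p-wq}{1-w},$$
and tosses a fair coin.

- On heads, he draws $x,y\sim p$ independently, plays the detour, and sets $\hat g=0$.
- On tails, he draws $x\sim q$ and $y\sim p'$ independently, plays the test, and sets $\hat g=(2Z/q_x)e_x$, where $e_x$ is a coordinate vector.

He then takes a mirror descent step with the Tsallis entropy [3, 15]:
$$p^+=\arg\min_{u\in\mathcal P}\ \eta\langle u,\hat g\rangle+\Phi(u,p),\qquad \Phi(u,p)=\sum_x\frac{(\sqrt{u_x}-\sqrt{p_x})^2}{\sqrt{p_x}},\qquad \eta=\frac1{32\sqrt KLs^2}.$$
After the last complete epoch he stops switching. Exploration proportional to $\sqrt{p_x}$ was used earlier in [4].

**Theorem 5.** *Given a comparison scheme of precision $s$, this strategy has $\mathbb E[R_T]\le6T/L+65Ks^2L^2$.*

The proofs for this section are in Appendix C.

### 3.2 $O(D^{1/3}T^{2/3})$ with Bounded Drift

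The *single-round test* draws $t$ uniformly from $[L]$ and plays $x$ only on round $t$. It outputs $Z=\ell_t(x)-\ell_{t-1}(y)$, or $Z=\ell_1(x)-\ell_2(y)$ if $t=1$.

The *drift detour* also draws $t$ uniformly. If $t=1$, it plays $y$ throughout. Otherwise it plays $y$ before round $t$, plays $x$ on round $t$, and computes the same $Z$. It stays on $x$ for $\lfloor Z_-/(6D)\rfloor$ further rounds, or until the epoch ends, and then returns to $y$. Here $Z_-=\max\{-Z,0\}$.

An observed advantage $|Z|$ must persist for about $|Z|/D$ rounds. The detour therefore earns about $Z^2/D$, which gives (1) with $s^2=O(D)$.

**Theorem 6.** *For every integer $L\ge16$:*

*(a) if $CL\ge1$, then $V=O\bigl(T/L+K(C+D)^2L^2\bigr)$;*

*(b) if $D\le1$, then $V=O(T/L+KDL^2+KCL)$;*

*(c) if $D\le1$, then $V=O(T/L+K+K^2DL^2)$.*

Part (c) adds a periodic survey of all actions, which lets the player set aside those that are currently far from the best.

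### 3.3 $O(K^{1/3}(BT/\Lambda)^{2/3})$ with Bounded Amplitude

This scheme is a variant of Gan's weighted comparison and loss-triggered detour [12]. We adapt it to general $B$, and we arrange that it ignores the feedback on the round of a switch.

Assume $\ell_t(x)\in[0,B]$. Let $n=\lfloor\sqrt L/2\rfloor-1$ and $H=\sum_{k=1}^n1/k$. The *harmonic test* draws $t$ uniformly and plays $x$ on rounds $t,\dots,t+n$, with indices modulo $L$. It outputs
$$Z=\frac1H\sum_{k=1}^n\frac{\ell_{t+k}(x)-\ell_{t-k}(y)}k.$$

Let $\lambda_h=1/(h(h+1))$ for $1\le h<n$, and $\lambda_n=1/n$. Let $\mu$ be the distribution on $[n]$ with $\mu_h\propto\lambda_h\sqrt h$, and put $\kappa(k)=\sum_h\mu_h(1-k/h)_+$. The detour plays $y$ up to and including a uniform round $t$. With probability $\ell_t(y)/B$ it then visits $x$, for a random duration that is at least $k$ with probability $\kappa(k)$. The visit is cut off at the end of the epoch, and $y$ is played on all other rounds.

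**Theorem 7.** *For $B<\infty$ and every integer $L\ge16$, $V=O\bigl(T/L+KB^2L^2/\log^2L\bigr)$.*

### 3.4 $O(G_m)$ with Bounded Memory and Bandit Feedback

An adversary with memory $1$ can corrupt the feedback only on the round of a switch, which the previous scheme does not use. Longer memories are handled by grouping rounds.

**Theorem 8.** *For every $m\ge1$, some player with bandit feedback has $\mathbb E[R_T]=O(G_m)$ against all losses $f_t\in[0,1]$ with memory $m$.*

## 4 Discussion

The rates of [7] and [12] are two cases of one formula. In the first, the noise $\sigma$ is limited by the drift, and in the second by the amplitude. There is also a third case, $\sigma=\sqrt D$, where the limit is the player's ability to exploit persistent differences between actions. At $B=C=D=1$ the bound of [12] is already tight, and we recover it.

By rescaling, Theorem 1 covers any switching cost between $C$ and $B$. We have not determined the exact rate outside that interval. Other open problems are to adapt to unknown $C$ and $D$, to prove bounds that hold with high probability, and to find the leading constants.

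# Appendices

## A Proof of Theorem 2

Gaussian noise would violate the drift bound, so we use the density
$$\phi(u)=a^{-1}\cos^2\bigl(\pi u/(2a)\bigr)\quad\text{on }[-a,a].$$
Its translates are at infinite relative entropy from one another. We therefore use the Hellinger chain rule [11, 14], and include a short proof of the case we need.

**Lemma 1.** *Let $P,Q$ be laws of a finite real sequence. Suppose that, given the past, the $k$-th entry has density $\phi(\cdot-c_k)$ under $P$ and $\phi(\cdot-c_k-\delta_k)$ under $Q$, where $c_k,\delta_k$ are functions of the past. Then*
$$\mathrm{TV}(P,Q)^2\le(\pi/a)^2\,\mathbb E_P\sum_k\delta_k^2.$$

*Proof.* Let $p_k,q_k$ be the conditional densities. Since $\sqrt\phi$ is absolutely continuous and $\|(\sqrt\phi)'\|_2=\pi/(2a)$,
$$h_k:=\tfrac12\int(\sqrt{p_k}-\sqrt{q_k})^2\le\frac{\pi^2\delta_k^2}{8a^2}.$$
Let $u_k=\sqrt{q_k/p_k}$, evaluated at the $k$-th entry. Under $P$, given the past, $\mathbb Eu_k=1-h_k$ and $\mathbb E(1-u_k)^2\le2h_k$.

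Put $\psi(z)=(1-z)_+^2$. For $0\le z\le1$, expanding $(1-z+z(1-u_k))^2$ gives $\mathbb E\psi(zu_k)\le\psi(z)+2zh_k$. For $z>1$ we have $\psi(zu_k)\le(1-u_k)^2$. By induction, $\Pi=\prod_ku_k$ satisfies $\mathbb E_P\psi(\Pi)\le2\mathbb E_P\sum_kh_k$. Finally,
$$\mathrm{TV}(P,Q)=\mathbb E_P(1-\Pi^2)_+\le2\sqrt{\mathbb E_P\psi(\Pi)}.\qquad\square$$

For $N\ge8$, let $M=\log N\ge2$, $\rho_1=1-1/M$ and $\rho_2=1-1/N$. With $A$ as in Section 2.1, write $A(z)=\sum_{k\ge0}\alpha_kz^k$ and $1/A(z)=\sum_{k\ge0}\beta_kz^k$. Then $\alpha_0=\beta_0=1$, and we set $\alpha_{-1}=0$.

**Lemma 2.** *The coefficients satisfy:*

*(i) $\sum_{k\ge0}|\alpha_k-\alpha_{k-1}|\le4$.*

*(ii) $\sum_k\alpha_k^2\le2M^2$.*

*(iii) If $b\in\{0,1\}^{\mathbb Z}$ has $n<\infty$ ones, and $b_j\ne b_{j-1}$ for $v$ indices $j$, then $\|\beta*b\|_2^2\le6v+4n/N$.*

*Proof.* (i) We have $(1-z)A(z)=\prod_{i=1}^2\sqrt{1-g_i(z)}$, where $g_i(z)=(1-\rho_i)z/(1-\rho_iz)$. Both $g_i(z)$ and $1-\sqrt{1-z}$ have nonnegative coefficients summing to $1$. So the coefficients of each factor have $\ell^1$ norm at most $2$.

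(ii) For $|\theta|\le\pi$, put $\omega=|1-e^{\mathrm i\theta}|\ge2|\theta|/\pi$. Then $|1-\rho e^{\mathrm i\theta}|^2=(1-\rho)^2+\rho\omega^2$. Hence $|A(e^{\mathrm i\theta})|^2\le M\min\{N,\pi/|\theta|\}$. Parseval's identity gives $\sum_k\alpha_k^2\le M(1+\log N)\le2M^2$.

(iii) The same formula gives
$$|A(e^{\mathrm i\theta})|^{-2}\le(1/M+\omega)(1/N+\omega)\le\omega^2+\omega/M+3/N.$$
Integrate against $d\zeta=|\hat b(\theta)|^2d\theta/(2\pi)$. We have $\int d\zeta=n$ and $\int\omega^2d\zeta=v$. Also,
$$\int|1-e^{\mathrm ik\theta}|^2d\zeta=\#\{j:b_j\ne b_{j-k}\}\le kv.$$
If $|\theta|>1/N$, some $k\in\{1,2,4,\dots\}$ with $k\le\pi N$ satisfies $\pi/2<k|\theta|\le\pi$. For this $k$ we have $|1-e^{\mathrm ik\theta}|^2\ge2$. Therefore, for all $\theta$,
$$\omega\le|\theta|\le\frac1N+\frac\pi2\sum_{k=2^i\le\pi N}\frac{|1-e^{\mathrm ik\theta}|^2}k.$$
The sum has at most $3M$ terms, so $\int\omega\,d\zeta\le n/N+5Mv$. The claim follows. $\square$

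**The losses.** Choose $\sigma_0\in(0,\sigma]$ so that
$$\varepsilon_0:=(K\sigma_0^2/T)^{1/3}=\min\{C,(K\sigma^2/T)^{1/3}\}.$$
We must show that $V=\Omega(\varepsilon_0T)$. If $\varepsilon_0T<1$, then $\varepsilon_0T\le\min\{CT,K\}$ and Theorem 3 applies. So assume $\varepsilon_0T\ge1$, and set
$$a=\sigma_0/100,\qquad\varepsilon=\varepsilon_0/10^4,\qquad N=8/\varepsilon_0.$$

Draw $\chi$ uniformly from $[K]$. Independently, draw $\xi_0,\xi_1,\dots$ i.i.d. from $\phi$, and let $W_j=\sum_{k=0}^j\alpha_k\xi_{j-k}$. There are two cases.

- *Case 1: $\sigma_0\le D$.* Set $\tau=1$ and $\nu_j(x)=0$.
- *Case 2: $\sigma_0>D$.* Then $\sigma_0\le\min\{C,\sqrt D\}$. Set $\tau=\lceil\sigma_0/D\rceil$, so that $\tau\sigma_0\le2$. Draw all $\nu_j(x)$ from $\phi$, independently of each other and of $\chi,\xi$.

Let $h_j(t)=(1-|t-1-j\tau|/\tau)_+$ for $j\ge0$, and define
$$Y_j(x)=W_j+\nu_j(x)-\varepsilon\mathbb I\{x=\chi\},\qquad \ell_t(x)=\operatorname{clip}\Bigl(\sum_jh_j(t)Y_j(x)\Bigr),$$
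where clip is the projection onto $[-B/2,B/2]$.

Every realization is admissible. By Lemma 2(i), the drift is at most $6a/\tau\le D$. The range is at most $\varepsilon$ in Case 1 and $\varepsilon+2a$ in Case 2, and so at most $C$.

Fix a deterministic player, and let $S$ be his number of switches. Let $E_i$ be the event that $S>\varepsilon T$ or $\#\{t:X_t\ne i\}\ge T/2$.

**Lemma 3.** $\mathbb P(E_\chi)\ge1/4$.

*Proof.* Let $I_j=\{t\in[T]:h_j(t)>0\}$. At most $T$ of these intervals are nonempty, and each round belongs to at most two. Let $r_j$ be the action played on the first round of $I_j$.

We record a transcript that determines the player's feedback. Once $X_t$ is chosen, go through the $j$ with $t\in I_j$ in increasing order.

1. If $t=\min I_j$, record $O_j=W_j-\varepsilon\mathbb I\{r_j=\chi\}$. In Case 2, also record $\nu_j(r_j)$.
2. Otherwise, if $X_t$ has not yet been played in $I_j$, record
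$$Y_j(X_t)-O_j=\nu_j(X_t)-\varepsilon\bigl(\mathbb I\{X_t=\chi\}-\mathbb I\{r_j=\chi\}\bigr).$$

Rule 2 never applies in Case 1, where each $I_j$ is a single round. Stop recording as soon as the player chooses an action that takes his number of switches above $\varepsilon T$. Pad the transcript to a fixed length with independent draws from $\phi$. The transcript determines every $E_i$.

Let $P_i$ be its law given $\chi=i$, and let $P_0$ be its law when no action receives the gap. Under each of these laws, every entry is a fresh draw from $\phi$ plus a function of the earlier entries. We compute the shifts between $P_0$ and $P_i$.

Put $b^i_j=\mathbb I\{r_j=i\}$ if $O_j$ is recorded, and $b^i_j=0$ otherwise. Since $\xi=\beta*W$, under $P_i$ we have
$$O_j=\xi_j-\sum_{k=1}^j\beta_kO_{j-k}-\varepsilon(\beta*b^i)_j.$$
The last term is the shift. Together, the sequences $b^1,\dots,b^K$ have at most $T$ ones and at most $2(\varepsilon T+1)$ changes. By Lemma 2(iii), these squared shifts, summed over $i$ and $j$, total at most $\varepsilon^2(12\varepsilon T+12+4T/N)$.

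The entries $\nu_j(r_j)$ have no shift. Rule 2 applies only on the round of a switch, so it produces at most $2\varepsilon T$ entries. Each is shifted by $\pm\varepsilon$ for exactly two values of $i$.

The sum of all squared shifts is therefore at most
$$\varepsilon^2(16\varepsilon T+12+4T/N)\le29\varepsilon^2\varepsilon_0T.$$
By Lemma 1 and the identity $\varepsilon_0^3T=K\sigma_0^2$,
$$\frac1K\sum_{i=1}^K\mathrm{TV}(P_0,P_i)^2\le\frac{29\pi^2\varepsilon^2\varepsilon_0T}{Ka^2}=\frac{29\pi^2}{10^4}<\frac1{16}.$$
On any transcript, at most one of the events $E_i$ fails. Hence $\frac1K\sum_iP_0(E_i)\ge\frac12$, and so $\frac1K\sum_iP_i(E_i)\ge\frac14$. $\square$

**Lemma 4.** $\mathbb E[R_T]\ge\mathbb E\bigl[S/2+\varepsilon\,\#\{t:X_t\ne\chi\}\bigr]-\varepsilon T/16$.

*Proof.* Define $\ell^0_t$ like $\ell_t$ but without the gap, and let $\gamma_t=\ell_t^0(\chi)-\ell_t(\chi)\ge0$. Comparing the player with action $\chi$ gives
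$$R_T\ge S+\sum_t\bigl(\ell^0_t(X_t)-\ell^0_t(\chi)\bigr)+\sum_t\gamma_t\mathbb I\{X_t\ne\chi\}.\tag{2}$$

In Case 1 the first sum vanishes. In Case 2, let $j=\lfloor(t-1)/\tau\rfloor$. The action $r_j$ is determined by $\chi$, $W$ and the $\nu_k$ with $k<j$. Given these variables, $\ell_t^0(x)$ has the same law for every $x$, because it involves only $\nu_j(x)$ and $\nu_{j+1}(x)$. Hence $\mathbb E\ell^0_t(r_j)=\mathbb E\ell^0_t(\chi)$.

Moreover, $|\ell^0_t(X_t)-\ell^0_t(r_j)|\le2a$, and this difference vanishes unless a switch occurred in the last $2\tau$ rounds. So the first sum in (2) has expectation at least $-4a\tau\,\mathbb ES\ge-\mathbb ES/2$.

It remains to show that $\mathbb P(\gamma_t\ne\varepsilon)\le1/16$. This is trivial if $B=\infty$. Otherwise, since $\sigma_0\le B/\Lambda$,
$$\sigma_0M\le\sigma_0\Bigl(\log8+\frac\Lambda3+\frac23\log\frac B{\sigma_0}\Bigr)\le3B.$$
Let $U_t=\sum_jh_j(t)(W_j+\nu_j(\chi))$. By convexity and Lemma 2(ii),
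$$\mathbb EU_t^2\le3a^2M^2\le27B^2/10^4.$$
Markov's inequality gives $\mathbb P(|U_t|>B/4)<1/16$. When $|U_t|\le B/4$, neither $U_t$ nor $U_t-\varepsilon$ is clipped, so $\gamma_t=\varepsilon$. $\square$

On $E_\chi$, the quantity inside the expectation in Lemma 4 is at least $\varepsilon T/2$. By Lemma 3,
$$\mathbb E[R_T]\ge\varepsilon T/8-\varepsilon T/16=\varepsilon T/16.$$
This proves Theorem 2. $\square$

## B Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Fix $n$ disjoint time intervals, called slots, and draw a pair (action, slot) uniformly. All losses are $0$, except that the chosen action has nonpositive losses in the chosen slot, with sum $-Q$.

Run the player on the all-zero losses. Stop when the game ends, or when he chooses an action that takes his number of switches above $Kn/4$. Before this point he visits at most $n+Kn/4\le3Kn/4$ pairs. With probability at least $1/4$ the hidden pair is not among them, and then the real game agrees with this run. In that event he either makes more than $Kn/4$ switches or misses the whole dip. Since $R_T\ge0$ always,
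$$V\ge\tfrac14\min\{Q,\ Kn/4\}.$$

A single slot $[T]$ with constant loss $-C$ gives $V\ge\min\{CT,K\}/16$.

Now let $h_0=\max\{\sqrt{KT/C},(KT/D)^{1/3}\}\ge1$, so that $F=KT/h_0$. If $h_0>T$, then $F<K$ and we are done. Otherwise take $n=\lfloor T/h\rfloor\ge T/(4h_0)$ slots of length $h=\lceil h_0\rceil$. On round $k$ of the hidden slot, use the loss
$$-\min\{C,\ Dk,\ D(h+1-k)\}.$$
These losses are admissible. Since $Ch_0\ge F$ and $Dh_0^2\ge F$, we have $Q\ge\frac h2\min\{C,Dh/4\}\ge F/8$. Also $Kn/4\ge F/16$. Hence $V\ge F/64$. $\square$

*Proof of Theorem 4.* We may assume $m\le T/2$. Otherwise replace $m$ by $\lfloor T/2\rfloor$, which leaves $G_m$ of order $T$.

Let $T'=\lfloor T/m\rfloor-1\ge T/(3m)$. For $j\in[T']$, block $j$ consists of rounds $jm+1,\dots,(j+1)m$. Given $\ell_1,\dots,\ell_{T'}$ with values in $[0,1]$, define for $t$ in block $j$
$$f_t(x_{1:t})=\begin{cases}\ell_j(x_t)/2&\text{if }x_{t-m}=\dots=x_t,\\1&\text{otherwise.}\end{cases}$$
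Outside the blocks, $f_t=0$.

Say that round $t$ *exposes* $y$ if $X_{t-m}=\dots=X_{t-1}=y$. In block $j$, every coordinate of the full-information feedback is $1$, except for the value $\ell_j(y)/2$ at an exposed action $y$. The windows $[t-m,t-1]$ of any two rounds in a block overlap. So each block exposes at most one action.

We build a bandit player for $\ell_1,\dots,\ell_{T'}$. On his round $j$ he simulates block $j$ until an action is exposed. He plays that action as $X'_j$, observes its loss, and completes the block. If nothing is exposed, he repeats his previous action, or plays action $1$ if $j=1$.

Suppose that $j\ge2$ and $X'_j\ne X'_{j-1}$. Then the maximal constant run of $X$ that is exposed in block $j$ is exposed there for the first time. It therefore starts after round $m$, and its first $m$ rounds each have loss $1$. Different values of $j$ give different runs.

Every round of block $j$ has loss either $\ell_j(X'_j)/2$ or $1$, and $1\ge\ell_j(X'_j)/2+1/2$. Consequently
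$$\sum_tf_t(X_{1:t})\ge\frac m2\Bigl(\sum_j\ell_j(X'_j)+\sum_{j\ge2}\mathbb I\{X'_j\ne X'_{j-1}\}\Bigr).$$
A constant action $x$ has total loss $\frac m2\sum_j\ell_j(x)$. So $R_T$ is at least $m/2$ times the regret of the bandit player. Apply Theorem 2 with $B=C=D=1$ and horizon $T'$. $\square$

## C Proofs of Upper Bounds

For a pair $(x,y)$, write $\Delta_t=\ell_t(x)-\ell_t(y)$.

*Proof of Theorem 5.* Since $\sum_x\sqrt{p_x/K}\le1$, the vector $q$ is a distribution, and
$$\sqrt{p_x/K}\le q_x\le\sqrt{p_x/K}+p_x.$$
From $p_x\ge1/(KL)$ and $w\le1/(2\sqrt L)$ we get $wq_x\le p_x$. So $p'$ is a distribution, and $p'\le2p$.

For $u\in\mathcal P$, the optimality condition for $p^+$ gives
$$\eta\langle p-u,\hat g\rangle\le\Phi(u,p)-\Phi(u,p^+)+\bigl[\eta\langle p-p^+,\hat g\rangle-\Phi(p^+,p)\bigr].$$
Let $z=\eta\sqrt{p_x}\,\hat g_x$ and $v=\sqrt{p^+_x/p_x}$. By (1), $|z|\le2\eta\sqrt KLs^2<1/2$. Coordinate $x$ contributes to the bracket
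$$\sqrt{p_x}\bigl(z(1-v^2)-(v-1)^2\bigr)\le\sqrt{p_x}\,\frac{z^2}{1+z}\le2\eta^2p_x^{3/2}\hat g_x^2.$$
The initial value of $\Phi(u,p)$ is at most $2\sqrt K$. Summing over epochs,
$$\sum_{\text{epochs}}\langle p-u,\hat g\rangle\le\frac{2\sqrt K}\eta+2\eta\sum_{\text{epochs}}\sum_xp_x^{3/2}\hat g_x^2.\tag{3}$$

Condition on the history before an epoch, and let $\bar\Gamma=\sum_{x,y}p_xp_y\Gamma(x,y)$. The vector $\mathbb E\hat g$ differs from $g$ by a constant vector, so $\mathbb E\langle p-u,\hat g\rangle=\langle p-u,g\rangle$. Since $wq+(1-w)p'=p$, the expected loss of the epoch, excluding switches, is $L\langle p,g\rangle-\bar\Gamma/2$. By (1),
$$\mathbb E\sum_xp_x^{3/2}\hat g_x^2=2\sum_{x,y}\frac{p_x^{3/2}}{q_x}p'_y\,\mathbb E[Z^2\mid x,y]\le4\sqrt K\sum_{x,y}p_xp_y\,\mathbb E[Z^2\mid x,y]\le8\sqrt Ks^2(3+\bar\Gamma).$$
Multiplied by $2\eta L$, the right side becomes $(3+\bar\Gamma)/2$.

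Now multiply (3) by $L$ and take expectations. The terms $\bar\Gamma$ cancel. Over the complete epochs, the player's expected loss exceeds that of $u$ by at most $64Ks^2L^2+3T/(2L)$.

Let $u$ put weight $1-1/L$ on the best action and spread the rest uniformly. This choice costs at most $CT/L\le T/L$. The switches cost at most $3T/L$. The leftover rounds cost at most $CL\le s^2L^2$. Adding these terms proves the theorem. $\square$

*Proof of Theorem 6.* The single-round test has $w=1/L$ and a mean of the required form. It satisfies $|Z-\Delta_t|\le D$, and hence $|Z|\le C+D$.

**(a)** Use the detour that always plays $y$, so that $\Gamma=0$. Since $CL\ge1$, condition (1) holds with $s=C+D$.

**(b)** Replace $D$ by $\max\{D,C/L\}$, so that $C\le DL$ and $D\le1$. It suffices to verify (1) for the drift detour with $s^2=768D$. The first inequality holds because $C+D\le2DL$.

Consider a detour at $t\ge2$. For $1\le k\le Z_-/(6D)$,
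$$\Delta_{t+k}\le Z+(2k+1)D\le-Z_-/2.$$
Round $t$ itself loses at most $1$ relative to $y$. So the gain is at least $-1$. Since $Z_-\le2$, it is also at least
$$\frac{Z_-}2\min\Bigl\{\frac{Z_-}{6D},\ L-t+1\Bigr\}-2.$$
With $d=(\Delta_t)_-$, it follows that the gain is at least
$$\frac d{48D}\min\{d,\ 12D(L-t+1)\}-2.\tag{4}$$
Indeed, if $d\ge2D$ then $Z_-\ge d/2$, and if $d<2D$ then (4) is below $-1$. For $t=1$ the gain is $0$, while (4) is at most $C^2/(48D)\le L/48$. Averaging over $t$ and adding the two orders of the pair gives
$$\Gamma(x,y)+\Gamma(y,x)\ge\frac Q{48D}-5,\qquad Q=\frac1L\sum_{k=1}^Ld_k\min\{d_k,12Dk\},$$
where $d_k=|\Delta_{L+1-k}|$.

We claim that $\frac1L\sum_kd_k^2\le8Q$. Since $|d_{k+1}-d_k|\le2D$, the indices with $d_k>12Dk$ form an initial segment $\{1,\dots,r\}$. If it is empty, the claim is clear. Otherwise $12Dr<C\le DL$, so $2r\le L$. For $k\le r$ we have $d_k\le d_{r+1}+2Dr\le26Dr$. For $r<k\le2r$ we have $d_k\ge d_r-2Dr\ge10Dr$. Hence
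$$\sum_kd_k^2\le(1+2.6^2)\sum_{k>r}d_k^2\le8LQ,$$
which proves the claim. Therefore
$$\mathbb EZ^2\le2D^2+16Q\le768D\bigl(6+\Gamma(x,y)+\Gamma(y,x)\bigr).$$
Theorem 5 now gives (b). This argument uses the drift bound only inside epochs.

**(c)** Divide time into phases, the last possibly incomplete. A phase consists of $K$ survey rounds followed by $K$ epochs. In the survey the player tries each action $x$ once, in a fixed order, and observes a value $v(x)$. Let $y^*$ minimize $v$, and let $\delta=2KLD$. Throughout the phase, $|\ell_t(x)-v(x)|\le\delta$.

For this phase, put $\tilde x=y^*$ if $v(x)>v(y^*)+2\delta$, and $\tilde x=x$ otherwise. The losses $\tilde\ell_t(x)=\ell_t(\tilde x)$ have the following properties:

- they satisfy $\tilde\ell_t(x)\le\ell_t(x)$;
- their range is at most $\min\{C,4\delta\}$;
- their drift inside epochs is at most $D$;
- they do not depend on the player's randomness.

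Run one copy of the strategy from (b) on $\tilde\ell$ over all non-survey rounds, playing $\tilde x$ when it asks for $x$. Its regret is $O(T/L+KDL^2+K\delta L)=O(T/L+K^2DL^2)$. There are at most $T/(KL)+1$ surveys, and each adds at most $2K+1$ to the regret. $\square$

*Proof of Theorem 7.* The harmonic test has $w=(n+1)/L\le1/(2\sqrt L)$, $\mathbb EZ=g(x)-g(y)$, and $|Z|\le B$. With indices modulo $L$, write $HZ=J_t+J'_t$, where
$$J_t=\sum_{k=1}^n\frac{\ell_{t+k}(y)-\ell_{t-k}(y)}k,\qquad J'_t=\sum_{k=1}^n\frac{\Delta_{t+k}}k.$$

The sequence $J$ is a cyclic convolution of $\ell(y)-B/2$, with Fourier multiplier $2\mathrm i\sum_{k\le n}\sin(k\theta)/k$. The classical bound $|\sum_{k\le n}\sin(k\theta)/k|\le2$ and Parseval's identity give $\mathbb EJ_t^2\le4B^2$.

Let $S_{t,h}=\sum_{k=1}^h\Delta_{t+k}$. Since $\sum_{h\ge k}\lambda_h=1/k$, we have $J'_t=\sum_h\lambda_hS_{t,h}$. For the same reason,
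$$\sum_h\lambda_h\sqrt h=\sum_{k\le n}\frac{\sqrt k-\sqrt{k-1}}k\le3.$$
Jensen's inequality then gives $(J'_t)^2\le9\sum_h\mu_hS_{t,h}^2/h$.

Split each cyclic window that wraps around into its two pieces. The resulting intervals are exactly the nonempty intersections of $[L]$ with the length-$h$ intervals of $\mathbb Z$. Hence
$$\sum_tS_{t,h}^2\le2\sum_{t,t'\in[L]}\Delta_t\Delta_{t'}(h-|t-t'|)_+.$$
Since $\kappa(0)=1$ and $|\Delta_t|\le1$, we conclude that
$$0\le\mathbb E(J'_t)^2\le18(1+2Q),\qquad Q=\frac1L\sum_{t<t'}\Delta_t\Delta_{t'}\kappa(t'-t).$$

The gain of the detour is
$$\Gamma(x,y)=-\frac1{BL}\sum_{t<t'}\ell_t(y)\Delta_{t'}\kappa(t'-t),$$
so $\Gamma(x,y)+\Gamma(y,x)=Q/B$. Using $B\ge1$ and $1+2Q\ge0$,
$$H^2\,\mathbb EZ^2\le8B^2+36B(1+2Q)\le72B^2(6+Q/B).$$
Thus (1) holds with $s^2=72B^2/H^2$; its first inequality follows from $H^2\le L$. Finally, $H\ge\log(n+1)\ge\frac16\log L$. Apply Theorem 5. $\square$

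We record the tuned form of Theorem 7. Suppose that $\varepsilon_1=(KB^2/(\Lambda^2T))^{1/3}\le1$, and take $L=\lceil16/\varepsilon_1\rceil$. Then $L^3\ge e+T/(KB^2)$, so $\log L\ge\Lambda/3$. The strategy therefore has
$$\mathbb E[R_T]=O(\varepsilon_1T)=O\bigl(K^{1/3}(BT/\Lambda)^{2/3}\bigr).\tag{5}$$

*Proof of Theorem 8.* If $T<mK$, then $G_m$ is of order $T$ and the claim is trivial. Assume $T\ge mK$.

First let $m=1$, and put $\ell_t(x)=f_t(x,\dots,x)$. On a round without a switch, the player pays and observes $\ell_t(X_t)$. On a round with a switch, he pays at most $\ell_t(X_t)+1$.

Run the strategy of Theorem 7 with $B=C=1$. Before each epoch, reserve one extra round and play the epoch's first action on it. These rounds add $O(T/L)$ to the regret, and no switch now occurs on the first round of an epoch.

The test switches only on rounds $t$ and $t+n+1$ modulo $L$. It reads neither of them, since $2n+1<L$. The detour reads its single observation before it switches. So every observation that the strategy uses equals $\ell_t(X_t)$, and (5) gives regret $O(G_1)$.

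For general $m$, play a constant action on each group of $m$ consecutive rounds. The average loss of a group lies in $[0,1]$ and depends only on the actions of that group and the previous one. Apply the case $m=1$ with horizon $\lfloor T/m\rfloor$ and multiply by $m$. The leftover rounds cost at most $m=O(G_m)$. $\square$

## D Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Theorems 2 and 3 give the lower bound. For the upper bound, define $\varepsilon$ by
$$\varepsilon T=K+K^{1/3}(\sigma T)^{2/3}+F.$$
A constant action has regret at most $CT$. So we may assume $\varepsilon<C$, and we must show that $V=O(\varepsilon T)$.

If $\sigma=B/\Lambda$, use (5). Otherwise $\sigma=\max\{D,\min\{C,\sqrt D\}\}$. Take $L=\lceil16/\varepsilon\rceil$, so that $T/L\le\varepsilon T$ and $K\sigma^2L^2=O(\varepsilon T)$.

If $\sigma\ge C$, then $C+D\le2\sigma$ and $CL\ge1$, and Theorem 6(a) applies.

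If $\sigma<C$, then $D\le\sigma^2<1$, and there are two possibilities.

- If $F=\sqrt{CKT}$, then $KC\le\varepsilon^2T$. Hence $KCL=O(\varepsilon T)$, and Theorem 6(b) applies.
- If $F=(K^2DT^2)^{1/3}$, then $K^2D\le\varepsilon^3T$. Hence $K^2DL^2=O(\varepsilon T)$, and Theorem 6(c) applies. $\square$

*Proof of Corollary 1.* The assumptions imply that $\ell$ has drift at most $D_T$, and range at most $1$ from round $2$ on. The first round adds $O(1)$ to the regret. Theorem 1 with $B=\infty$, $C=1$ and $D=D_T$ gives the upper bound.

For the lower bound, set $\ell_t=0$ for $t\le T_0=\lfloor T/2\rfloor$. On the remaining rounds, use the construction of Appendix A with $B=\infty$, $C=1$ and $D=D_{T_0}-1\ge3$. Its first losses have absolute value at most $a+\varepsilon\le D$. So $f$ has range at most $2$. Its drift is at most $1$ before round $T_0$, and at most $D+1\le D_t$ from then on. Here $\sigma=D=\Theta(\sqrt{\log T})$, so the regret is $\Omega(T^{2/3}\log^{1/3}T)$. $\square$
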